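\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FDR}{\mathrm{FDR}}

\title{Short proofs of finite sample bounds for the FDR and the expected
number of false rejections under martingale dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benditkis and Janssen proved that the step down test with critical values
$\beta_k=\frac{k\alpha}{n+1-k(1-\alpha)}$ controls the false discovery rate
(FDR) at level $\alpha$ under a super-martingale condition combined with
positive regression dependence. We give a short, self-contained proof. Written
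in terms of the odds of the $\beta_k$, each of the two assumptions yields one
inequality, and their sum is a sharper form of the theorem: the FDR is at most
$\alpha$ times the expected proportion of true nulls among the accepted
hypotheses. The bound for the expected number of false rejections is obtained
on the way. The companion bound $\alpha/(1-\alpha)$, which needs no positive
dependence and previously required three lemmas and an induction, follows from
a single martingale transform and is extended to super-martingales. An example
shows that FDR control can fail if the true p-values are valid only on average.
\end{abstract}

\section{Introduction}

Since the work of Benjamini and Hochberg \cite{BH}, the false discovery rate
has been a standard error criterion for large families of tests. For $n$
hypotheses and a level $\alpha\in(0,1)$, Gavrilov, Benjamini and Sarkar
\cite{GBS} studied the step down (SD) test with critical values
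\begin{equation}\label{beta}
\beta_k=\frac{k\alpha}{n+1-k(1-\alpha)},\qquad\text{that is,}\qquad
\frac{\beta_k}{1-\beta_k}=\frac{k\alpha}{n+1-k},\qquad k\le n,
\end{equation}
and proved $\FDR\le\alpha$ for independent p-values. Their leave-one-out
argument was developed further by Roquain and van de Wiel \cite{RW} and by
D\"ohler et al.\ \cite{DDR}, again under independence.

Benditkis and Janssen \cite{BJ}, see also Benditkis \cite{B}, replaced
independence by a super-martingale condition. They bound the expected number of
false rejections (ENFR) in their Theorem 8 and deduce their main result,
Theorem 11, which gives $\FDR\le\alpha$ if the p-values are also positively
dependent. Their Theorem 14 gives the bound $\alpha/(1-\alpha)$ without
positive dependence. All numbers refer to the arXiv version of August 2016.
This note has two aims.
\begin{itemize}
\item We prove Theorems 8 and 11 of \cite{BJ} in a sharper form, directly from
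the odds in \eqref{beta}. The FDR estimator process on which the original proof
is built is not needed.
\item We prove Theorem 14 of \cite{BJ}, under a weaker assumption, by one
summation by parts with suitably chosen weights.
\end{itemize}
Several ingredients are taken from earlier work. The process $M$ below, the
time at which it is stopped, and the plan of combining an ENFR bound with a
positive dependence bound are due to \cite{BJ}. The telescoping sum
\eqref{tele} is the classical argument of Benjamini and Yekutieli \cite{BY} and
Finner and Roters \cite{FR}. All steps are written out, and no result of these
papers is assumed.

After fixing the notation we state the results in Section \ref{results} and
prove them in Section \ref{proofs}. The Appendix contains the counterexample,
which is not used in the proofs.

\medskip\noindent\textbf{Basics.}
Let $p=(p_1,\dots,p_n)\in[0,1]^n$ be the p-values. Let $I_0$ and $I_1$ index
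the true and the false null hypotheses, with sizes $n_0\ge1$ and $n_1=n-n_0$.
Put $\beta_0=0$ and $\beta_{n+1}=1$, and for $0\le k\le n+1$ let
\[
V_k=\sum_{j\in I_0}\1(p_j\le\beta_k),\qquad
S_k=\sum_{j\in I_1}\1(p_j\le\beta_k),\qquad R_k=V_k+S_k .
\]
The $k$-th smallest p-value is at most $\beta_k$ exactly when $R_k\ge k$. So
the SD test halts at step
\[
K=\min\{k\ge1: R_k<k\}\le n+1
\]
and rejects the hypotheses with $p_j\le\beta_{K-1}$. We have
$K-1\le R_{K-1}\le R_K\le K-1$. Hence the numbers $V$, $S$ and $R=V+S$ of
false, correct and all rejections satisfy
\begin{equation}\label{stop}
R=K-1,\qquad V=V_{K-1}=V_K,\qquad S=S_{K-1}=S_K .
\end{equation}
With the convention $0/0=0$ put
\[
\FDR=\E\Big[\frac VR\Big],\qquad Q=\frac{n_0-V}{n-R}\in[0,1].
\]
Thus $Q$ is the proportion of true nulls among the accepted hypotheses.

The proof of FDR control consists of two inequalities. The super-martingale
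condition gives
\begin{equation}\label{A}
\E\Big[R\cdot\frac VR\Big]\le\alpha\,\E\big[(R+1)\,Q\big],
\end{equation}
and positive dependence gives
\begin{equation}\label{B}
\E\Big[(n+1-R)\cdot\frac VR\Big]\le\alpha\,\E\big[(n-R)\,Q\big].
\end{equation}
On each side the random factors add up to $n+1$, so the sum of \eqref{A} and
\eqref{B} yields $\FDR\le\alpha\,\E[Q]$.

\section{Results for the step down test}\label{results}

\subsection{Bounds for the expected number of false rejections}

For $0\le k\le n$ let $\F_k=\sigma\big(\1(p_j\le\beta_l):j\le n,\ 0\le l\le
k\big)$ and
\begin{equation}\label{M}
M_k=\sum_{j\in I_0}\frac{\1(p_j\le\beta_k)-\beta_k}{1-\beta_k}
=V_k-\alpha k\,\frac{n_0-V_k}{n+1-k}.
\end{equation}
The second form holds by \eqref{beta}, since a summand equals $1$ if
$p_j\le\beta_k$ and $-\beta_k/(1-\beta_k)$ otherwise. The dependence model of
\cite{BJ} is the following.
\begin{itemize}
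\item[(D1)] $(M_k)_{0\le k\le n}$ is a super-martingale with respect to
$(\F_k)$, and $M_0=0$ almost surely.
\end{itemize}
The requirement $M_0=0$ follows from the standing assumption of \cite{BJ},
\begin{equation}\label{avg}
\sum_{j\in I_0}P(p_j\le t)\le n_0t\qquad\text{for all }t\in[0,1).
\end{equation}

\begin{theorem}[cf.\ {\cite[Theorem 8]{BJ}}]\label{enfr}
Under (D1) the inequality \eqref{A} holds, with equality if $M$ is a
martingale. In particular,
\[
\E[V]\le\frac{\alpha}{1-\alpha}\big(\E[S]+1\big)
\le\frac{\alpha}{1-\alpha}(n_1+1).
\]
\end{theorem}

\subsection{Bounds for the FDR}

We now add positive regression dependence on the subset $I_0$ (PRDS), and we
make the usual validity of the true p-values explicit.
\begin{itemize}
\item[(D2)] For each $j\in I_0$ and each bounded, measurable, coordinatewise
non-decreasing $f$, the map $x\mapsto\E[f(p)\mid p_j=x]$ is non-decreasing.
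\item[(U)] $P(p_j\le\beta_k)\le\beta_k$ for all $j\in I_0$ and $1\le k\le n$.
\end{itemize}

\begin{theorem}[cf.\ {\cite[Theorem 11]{BJ}}]\label{fdr}
Under (D1), (D2) and (U),
\[
\FDR\le\alpha\,\E\Big[\frac{n_0-V}{n-R}\Big]\le\alpha .
\]
\end{theorem}

\begin{remark}\label{remU}
(a) Condition (U) is not listed in Theorem 11 of \cite{BJ}, but it is used in
the proof there (in Lemma 12). It is obtained by permuting the true p-values at
random, and (D2) is then applied to the permuted vector. Our proof covers this
case too. Indeed, (D1) gives $\E[V_k]\le n_0\beta_k$, so the permuted vector
satisfies (U), while $V$, $R$, $Q$ and hence \eqref{A} are unchanged. For the
same reason (U) is automatic for identically distributed true p-values.

(b) A random permutation need not preserve (D2), as Deng and Fu \cite{DF} also
point out. If (D2) is assumed only for the original vector and (U) is replaced
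by \eqref{avg}, then the conclusion $\FDR\le\alpha$ is false; see Example
\ref{ex}. So (U) has to be read as part of the original theorem.

(c) For independent p-values the bound $\alpha\,\E[Q]$ occurs as an
intermediate line in \cite[(3.5)]{GBS}. It is attained when $n_0=1$, the true
p-value is uniform and all other p-values are $0$. In that case
$\FDR=\beta_n/n=\alpha(1-\beta_n)=\alpha\,\E[Q]$.
\end{remark}

The last result uses neither (D2) nor (U). Instead, the false p-values are
revealed at time zero: put $\F^f_k=\F_k\vee\sigma(p_j:j\in I_1)$.

\begin{theorem}[cf.\ {\cite[Theorem 14]{BJ}}]\label{ratio}
If (D1) holds with $(\F^f_k)$ in place of $(\F_k)$, then
\[
\FDR\le\FDR+\E\Big[\frac{V(V-1)}{R(S+1)}\Big]
=\E\Big[\frac{V}{S+1}\Big]\le\frac{\alpha}{1-\alpha}.
\]
\end{theorem}

In \cite{BJ} this is shown when $M$ is an $(\F^f_k)$-martingale.

\section{The proofs}\label{proofs}

Put $M_{n+1}=M_n$. Inserting \eqref{stop} into \eqref{M} gives
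\begin{equation}\label{MK}
M_K=V-\alpha(R+1)\,Q
\end{equation}
if $K\le n$. The identity also holds if $K=n+1$, because then $V_n=V=n_0$ and
$Q=0$, so that both sides equal $n_0$.

\begin{proof}[Proof of Theorem \ref{enfr}]
The event $\{K\ge k\}=\{R_l\ge l\text{ for }1\le l<k\}$ lies in $\F_{k-1}$.
Thus
\[
\E[M_K]=\sum_{k=1}^{n}\E\big[\1(K\ge k)(M_k-M_{k-1})\big]\le0,
\]
with equality for a martingale. By \eqref{MK} this is \eqref{A}. Since $Q\le1$,
it implies $\E[V]\le\alpha\,\E[V+S+1]$, which rearranges to the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fdr}]
Fix $j\in I_0$ and let $k_0\le n+1$ be the first $k\ge1$ with
$P(p_j\le\beta_k)>0$. The number $R$ is non-increasing in each p-value. By (D2),
$P(R>k\mid p_j=x)$ is therefore non-increasing in $x$, and so its average
$P(R>k\mid p_j\le t)$ is non-increasing in $t$. Using (U) and then this
monotonicity, we get
\begin{equation}\label{tele}
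\begin{aligned}
\sum_{k=1}^n\frac{P(R=k,\ p_j\le\beta_k)}{\beta_k}
&\le\sum_{k=k_0}^nP(R=k\mid p_j\le\beta_k)\\
&\le\sum_{k=k_0}^n\Big(P(R\ge k\mid p_j\le\beta_k)
-P(R\ge k+1\mid p_j\le\beta_{k+1})\Big)\le1 .
\end{aligned}
\end{equation}
Sum over $j\in I_0$ and subtract $\E[V]$ to obtain
\[
\E\Big[V\,\frac{1-\beta_R}{\beta_R}\Big]\le\E[n_0-V]=\E\big[(n-R)\,Q\big],
\]
where the left integrand is $0$ on $\{R=0\}$. By \eqref{beta} this is
\eqref{B}. Now add \eqref{A} and divide by $n+1$.
\end{proof}

For Theorem \ref{ratio} one would like to weight $M_k$ by $1/(S_k+1)$. However,
lowering the weight while $M_k$ is negative increases the product. We therefore
use weights which, before time $K$, decrease only when $M_k\ge0$.

\begin{proof}[Proof of Theorem \ref{ratio}]
For $1\le k\le n+1$ define the $\F^f_0$-measurable variables
\[
d_k=(1-\alpha)k-S_k-1,\qquad
u_k=\max\Big\{\frac1{S_l+1}:\ k\le l\le n+1,\ d_l\ge0\Big\},
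\]
where $\max\emptyset=0$. Then $0\le u_k\le1/(S_k+1)$, with equality on the
right if $d_k\ge0$. Hence $d_k/(S_k+1)\le u_kd_k$ for either sign of $d_k$.
Also $d_K=V-\alpha(R+1)\le M_K$ by \eqref{stop} and \eqref{MK}.

If $1\le k<K$, then $R_k\ge k$. So $V_k\ge k-S_k$ and $n_0-V_k\le n-k$, and
\eqref{M} gives $M_k\ge d_k$. The sequence $(u_k)$ is non-increasing, and
$u_k>u_{k+1}$ forces $d_k\ge0$. Thus $(u_k-u_{k+1})M_k\ge0$ for $1\le k<K$.
Summation by parts with $M_0=0$ now yields
\begin{align*}
(1-\alpha)\frac{V}{S+1}-\alpha=\frac{d_K}{S_K+1}\le u_KM_K
&\le u_KM_K+\sum_{k=1}^{K-1}(u_k-u_{k+1})M_k\\
&=\sum_{k=1}^{n}u_k\1(K\ge k)\,(M_k-M_{k-1}).
\end{align*}
The coefficient $u_k\1(K\ge k)$ lies in $[0,1]$ and is
$\F^f_{k-1}$-measurable, so the last sum has expectation at most $0$. This
proves $\E[V/(S+1)]\le\alpha/(1-\alpha)$. The remaining assertions follow from
$\frac V{S+1}-\frac VR=\frac{V(V-1)}{R(S+1)}\ge0$.
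\end{proof}

\begin{remark}
Compared with \cite{BJ}, the substitution \eqref{MK} replaces the estimator
process $\hat\alpha$, its analysis in Lemma 5 and the identity (5.1) that links
it to $M$. The sum of \eqref{A} and \eqref{B} takes the place of Lemma 3.
Because it avoids the estimate $S\le n_1$ and retains $Q$, it gives the sharper
bound. The weights $u_k$ replace Lemmas 25--27 and their induction over
products of indicators.
\end{remark}

\section*{Appendix. An example with p-values valid only on average}

Barber and Samworth \cite{BS} showed that the Benjamini and Hochberg test can
lose FDR control under PRDS if the p-values are valid only on average. The same
can happen for the present SD test, even under (D1).

\begin{example}\label{ex}
Let $n=499$, $I_1=\{4,5\}$, $\alpha=0.01$ and $a=0.0099$. Take independent
Bernoulli variables $Z_1,Z_2,Z_3$ with mean $a$ and $B_1,B_2$ with mean $1/2$.
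Define
\[
X_1=Z_1,\quad Y_1=B_1,\quad X_2=Y_1Z_2,\quad Y_2=Y_1(1-Z_2B_2),\quad
X_3=Y_2Z_3 .
\]
Put $p_k=\beta_k$ if $X_k=1$ ($k=1,2,3$) and $p_{3+k}=\beta_k$ if $Y_k=1$
($k=1,2$). In all other cases, and for all other indices, the p-value is $1$.
We claim that (D1), \eqref{avg} and (D2) hold, but $\FDR>\alpha$.

\smallskip\noindent\emph{Conditions (D1) and \eqref{avg}.}
We have $M_0=0$, and \eqref{M} gives
\[
(1-\beta_k)(M_k-M_{k-1})
=V_k-V_{k-1}-(n_0-V_{k-1})\frac{\beta_k-\beta_{k-1}}{1-\beta_{k-1}} .
\]
For $3<k\le n$ this is non-positive. For $k\le3$ we have $n_0-V_{k-1}\ge495$
and $\beta_k-\beta_{k-1}\ge\alpha/500$, so it is at most $Z_k-a$. As $Z_k$ is
independent of $\F_{k-1}$, (D1) follows. Hence $\E[V_k]\le n_0\beta_k$. This
gives \eqref{avg}, since all p-values lie in $\{\beta_1,\beta_2,\beta_3,1\}$.

\smallskip\noindent\emph{Condition (D2).}
The only non-constant true p-values are $p_1,p_2,p_3$, and each takes two
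values. So it suffices to show that conditioning on $X_j=1$ makes
$(X_1,X_2,X_3,Y_1,Y_2)$ stochastically at least as large as it is
unconditionally. The coordinate $X_1$ is independent of the others. This
settles $j=1$ and allows us to ignore $X_1$ below.

Given $X_2=1$, the coordinates $Y_1$ and $X_2$ are maximal. The remaining pair
is $(Y_2,Y_2Z_3)$, where $Z_3$ is independent of $(X_2,Y_2)$ and
$P(Y_2=1\mid X_2=1)=1/2\ge P(Y_2=1)$.

Given $X_3=1$, the coordinates $Y_1,Y_2,X_3$ are maximal, and
$P(X_2=1\mid X_3=1)=a/(2-a)\ge a/2=P(X_2=1)$.

\smallskip\noindent\emph{The FDR.}
The following events are disjoint, and $V\ge1$ on each of them.
\[
\begin{array}{l|c|c|c}
\text{event}&\text{probability}&S&\text{lower bound for }V/R\\\hline
B_1=0,\ Z_1=1&a/2&0&1\\
B_1=1,\ Z_2=0,\ Z_1+Z_3=1&a(1-a)^2&2&1/3\\
B_1=1,\ Z_2=1,\ B_2=1&a/4&1&1/2\\
B_1=1,\ Z_2=1,\ B_2=0&a/4&2&1/3
\end{array}
\]
Consequently
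\[
\FDR\ge a\Big(\frac{17}{24}+\frac{(1-a)^2}{3}\Big)>1.03\,a>\alpha .
\]
\end{example}

\end{document}
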